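# A One-Step Proof of the Regret Bound for Value-of-Information Macro-Actions

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the regret guarantee of Flaspohler, Roy and Fisher [1] for POMDP policies that run open-loop macro-actions when the value of information (VoI) is small. Their guarantee, the sum of the bounds in their Lemmas 5.3 and 5.5, is

$$
\big\|V_H^*-V_H^{MA}\big\|_\infty\le\frac{1-\gamma^H}{1-\gamma}\Big(\tau+\delta\Big(3L+\frac{R_{max}}{1-\gamma k}+\gamma kL\Big)\Big).\tag{1}
$$

We prove it with $R_{max}$ in place of $R_{max}/(1-\gamma k)$. Section A defines the policy and the notation. Section B contains the entire proof. Section C treats discrete POMDPs, and Section D examines the hypotheses. We work from the formulation in the supplement to [1], to which equation numbers beginning with S refer.

The proof in [1] compares the returns of a whole macro-action from two beliefs and then solves a recursion whose step length varies. We instead bound the loss of a single primitive action, so the length of a macro-action never enters. The tools are standard: the covering argument of point-based value iteration [5], the non-expansiveness of Markov operators [4] (both also used in [1]), and control of a policy's loss by Bellman residuals [6]. Laouar, Ho and Sunberg [3] give a short argument, similar to our Lemma 2, for a relative VoI threshold with exact backups. Their bound involves neither a belief set nor interpolated macro-actions. Kong and Indelman [2] certify open-loop planning differently, through computable bounds on action values.

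## A Macro-Action Policies

Consider a POMDP with discount factor $\gamma\in(0,1)$ and rewards $|R(s,a)|\le R_{max}$. The state and observation spaces may be continuous. As usual, maxima over actions are attained and all selections are measurable. Write

$$
r(b,a)=\mathbb E_{s\sim b}[R(s,a)],\qquad N_h=\frac{1-\gamma^h}{1-\gamma}.
$$

Action $a$ sends belief $b$ to the prediction $b^{a,*}$ in open loop, and to the posterior $b^{a,z}$ in closed loop. Following [1], horizon $0$ consists of one last greedy action. Thus

$$
V_0^*(b)=\max_a r(b,a),\qquad V_h^*(b)=\max_a\big\{r(b,a)+\gamma\,\mathbb E_z V_{h-1}^*(b^{a,z})\big\}.\tag{2}
$$

Let $k\in[0,1]$ be such that, for all actions $a$ and beliefs $b,c$,

$$
\|b^{a,*}-c^{a,*}\|_1\le k\|b-c\|_1.\tag{3}
$$

The choice $k=1$ is always valid, because the left side is at most $\iint T(s'\mid s,a)\,|b(s)-c(s)|\,ds\,ds'=\|b-c\|_1$.

**Backups** The planner holds a finite belief set $\mathcal B$ and value estimates $\hat V_h$, with $\hat V_0=V_0^*$. A *decision* $u$ is an action $a$ together with a mode, open or closed loop. Its estimated value is

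$$
Q_h(b,u)=r(b,a)+\gamma\begin{cases}\hat V_{h-1}(b^{a,*})&\text{in open loop,}\\ \mathbb E_z\hat V_{h-1}(b^{a,z})&\text{in closed loop.}\end{cases}\tag{4}
$$

Let $V_h^{OLP}(b)$ and $V_h^{CLP}(b)$ be the maxima of Eq. 4 in the two modes. Given a threshold $\tau\ge0$, the selected decision $u_h(b)$ is the best open-loop decision if $V_h^{CLP}(b)-V_h^{OLP}(b)\le\tau$, and the best closed-loop decision otherwise. The VoI backup equation is

$$
\hat V_h(b)=Q_h(b,u_h(b)).\tag{5}
$$

**Chaining** The horizon-$h$ macro-action of $g\in\mathcal B$ is built by starting at $g$ and following $u_h,u_{h-1},\dots,u_1$, propagating the belief, for as long as these decisions are open-loop. It may be empty.

**Execution** When no macro-action is in progress, the agent finds the point of $\mathcal B$ nearest to its belief and runs that point's macro-action for the current horizon. If this is empty, the agent takes the one decision selected at its own belief. (Section D.1 treats other conventions for this step.) At horizon $0$ it acts greedily. Its expected discounted reward from $b$ is $V_H^{MA}(b)$.

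## B Analysis

Regret is measured on a set of beliefs $\mathcal G$, under the following hypotheses at horizons up to $H$.

- **Covering.** Every belief in $\mathcal G$ is within $\ell_1$ distance $\delta$ of $\mathcal B$. The macro-action policy, started in $\mathcal G$, stays in $\mathcal G$. The posteriors of optimal actions at points of $\mathcal B$ lie in $\mathcal G$.
- **Smoothness.** $V_h^*$ and $\hat V_h$ are $L$-Lipschitz in the $\ell_1$ norm.
- **Consistency.** For $h\ge1$,

$$
\hat V_h(g)\ge V_h^{CLP}(g)-\tau\quad\text{for } g\in\mathcal B,\tag{6}
$$

$$
\hat V_h(c)\le Q_h(c,u_h(c))\quad\text{whenever chaining or execution selects } u_h(c).\tag{7}
$$

These hypotheses spell out the setting of [1], where smoothness is used in Eq. S8, the covering radius in Eq. S9, and membership of successors in $\mathcal G$ in Eq. S15. Consistency is a weakening of the backup equation (Eq. 5), which [1] uses on $\mathcal G$ in Eq. S2 and along macro-actions in Eq. S23. Section D.2 shows that Eq. 1 can fail if either Eq. 7 or the condition on optimal posteriors is removed.

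**Theorem 1** *For every $b\in\mathcal G$,*

$$
0\le V_H^*(b)-V_H^{MA}(b)\le N_H\big(\tau+\delta(3L+R_{max}+\gamma kL)\big).\tag{8}
$$

*In particular, Eq. 1 holds on $\mathcal G$.*

The left inequality holds because no policy earns more than $V_H^*$. The right inequality is the sum of the next two lemmas.

### B.1 Planning Error

**Lemma 2** *For $b\in\mathcal G$ and $h\le H$, we have $V_h^*(b)-\hat V_h(b)\le N_h(\tau+2L\delta)$.*

*Proof.* Both sides vanish at $h=0$. For $h\ge1$, let $g\in\mathcal B$ be nearest to $b$, and let $a$ be optimal at $g$. Then

$$
\begin{aligned}
V_h^*(b)-\hat V_h(b)&\le 2L\delta+V_h^*(g)-\hat V_h(g)\\
&\le 2L\delta+\tau+\gamma\,\mathbb E_z\big[V_{h-1}^*(g^{a,z})-\hat V_{h-1}(g^{a,z})\big],
\end{aligned}
$$

first by smoothness and then by Eqs. 2 and 6. Since $g^{a,z}\in\mathcal G$ and $1+\gamma N_{h-1}=N_h$, the claim follows by induction. □

### B.2 Execution Error

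**Lemma 3** *For $b\in\mathcal G$, we have $\hat V_H(b)-V_H^{MA}(b)\le N_HK\delta$, where $K=L+R_{max}+\gamma kL$.*

*Proof.* At time $t<H$, let $b_t$ be the agent's belief, $u$ its decision, and $h=H-t$. We claim that

$$
Q_h(b_t,u)-\hat V_h(b_t)\ge-K\delta.\tag{9}
$$

If $u$ was selected at $b_t$, this follows from Eq. 7. Otherwise $u$ is an open-loop decision selected at some belief $c$ during chaining. The agent and the chain began this macro-action at most $\delta$ apart and have taken the same open-loop actions since, so $\|b_t-c\|_1\le\delta$ by Eq. 3. With $a$ the action of $u$, the function

$$
x\mapsto Q_h(x,u)-\hat V_h(x)=r(x,a)+\gamma\hat V_{h-1}(x^{a,*})-\hat V_h(x)
$$

is nonnegative at $c$ by Eq. 7. Its three terms have Lipschitz constants $R_{max}$, $\gamma kL$ and $L$. This proves Eq. 9.

Multiply Eq. 9 by $\gamma^t$, take expectations, and sum:

$$
-N_HK\delta\le\mathbb E\sum_{t=0}^{H-1}\gamma^t\big[r(b_t,a_t)+\gamma\hat V_{H-t-1}(b_{t+1})-\hat V_{H-t}(b_t)\big]=V_H^{MA}(b)-\hat V_H(b).
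$$

The equality holds because the estimates telescope and $\hat V_0(b_H)$ is the expected reward of the last action. □

This completes the proof of Theorem 1.

### B.3 A Note on the Constant

Eqs. S21–S32 of [1] accumulate the reward error over a macro-action of length $l$. The resulting recursion is then bounded using $l=\infty$ in the reward term and $l=1$ in the others. In effect, every time step pays for an infinitely long macro-action, which produces the factor $1/(1-\gamma k)$. Eq. 9 counts each reward once, and so removes both that calculation and that factor.

## C Discrete Problems

For a discrete POMDP, [1] represents $\hat V_h(b)$ as $\max_{\alpha\in\Gamma_h}\alpha^\top b$. The set $\Gamma_0$ consists of the reward vectors. For $h\ge1$, each $g\in\mathcal B$ contributes to $\Gamma_h$ the vector of its open- or closed-loop backup, according to the VoI test at $g$. Label each vector with the decision that produced it. If decisions are read from these labels, only the covering hypothesis needs to be assumed.

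**Corollary 4** *Let $u_h(c)$ be the label of a vector of $\Gamma_h$ that is maximal at $c$. Under the covering hypothesis, Eq. 8 holds with $L=N_{H+1}R_{max}$.*

*Proof.* Section B uses the decision rule only through Eq. 7, so it suffices to verify smoothness and consistency. Both $V_h^*$ and $\hat V_h$ are maxima of linear functions whose coefficients are expected discounted sums of $h+1$ rewards. These coefficients are at most $L$ in absolute value, which gives smoothness. The vector contributed by $g$ gives Eq. 6.

If $\alpha\in\Gamma_h$ has label $u$, then $\alpha^\top c$ is obtained from Eq. 4 by replacing each maximum over $\Gamma_{h-1}$ with one particular vector. Hence $\alpha^\top c\le Q_h(c,u)$ for every $c$. Taking $\alpha$ maximal at $c$ gives Eq. 7. □

The last step is a finite-horizon form of the familiar uniform improvability of point-based value functions [7].

## D Remarks on the Hypotheses

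Nothing in this section is needed for Theorem 1.

### D.1 Closed-Loop Steps

Lemma 5.5 of [1] charges interpolation error only to open-loop macro-actions, and the execution rule of Section A reflects this. Suppose instead that, when its neighbor's macro-action is empty, the agent borrows the neighbor's closed-loop action or takes its own best closed-loop action.

**Proposition 5** *For these variants, Eq. 8 holds with $3\gamma kL$ in place of $\gamma kL$. It holds unchanged in either of the following cases:*

1. *Eq. 5 holds throughout $\mathcal G$, and optimal actions keep the belief in $\mathcal G$.*
2. *The problem is discrete, and the estimates are maxima of vectors with $\|\alpha\|_\infty\le L$.*

*Proof.* It suffices to establish Eq. 9 for the borrowed action, since the agent's own best action has at least as large a value of $Q_h$. The proof of Lemma 3 applies with $c$ the neighbor, once we have a Lipschitz constant for the closed-loop term of Eq. 4.

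Let $p,q$ be two predictions under action $a$, with observation densities $P,P'$ and posteriors $p^z,q^z$ (chosen arbitrarily where the density vanishes). Bayes' rule reads $P(z)p^z(s)=O(z\mid s,a)p(s)$, so

$$
\int|P-P'|\,dz\le\int\|Pp^z-P'q^z\|_1\,dz=\|p-q\|_1.
$$

The triangle inequality then gives $\int P\|p^z-q^z\|_1\,dz\le2\|p-q\|_1$. Belief space has diameter at most $2$, so we may shift $f=\hat V_{h-1}$ by a constant to arrange $|f|\le L$. It follows that

$$
\Big|\int\big(Pf(p^z)-P'f(q^z)\big)dz\Big|\le L\int P\|p^z-q^z\|_1\,dz+L\int|P-P'|\,dz\le3L\|p-q\|_1.
$$

By Eq. 3, Lemma 3 holds with $K=L+R_{max}+3\gamma kL$.

In case 1, take $g=b$ in the proof of Lemma 2. This saves $2L\delta$ per step, which covers the additional $2\gamma kL\delta$. In case 2, the closed-loop expectation is $\sum_z\max_\alpha\sum_s\alpha(s)O(z\mid s,a)p(s)$. This is $L$-Lipschitz in $p$, so $K$ keeps its original value. □

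### D.2 Two Examples

**Optimal posteriors must be covered** Take $\tau=0$ and a fully observed start state leading, by choice, to one of two absorbing states with rewards $0$ and $1$. Let $\mathcal G=\mathcal B$ consist of the start state and the zero-reward state, so that $\delta=0$. For $h\ge1$, set $\hat V_h=-1$ at the omitted state and use Eq. 5 at the other two. When $H\ge2$, the agent chooses reward $0$ and has positive regret, while the right side of Eq. 1 is $0$.

**Eq. 7 cannot be omitted** Take a start state $s_0$ and states $(\theta,x)\in\{-1,1,2\}\times\{\pm1\}$. The actions are $a=\pm1$. At $s_0$, action $a$ earns nothing and fixes $\theta=a$ permanently. Every transition draws $x$ as a fresh fair sign, and the sensor reports only $x$. The reward at $(\theta,x)$ is $\theta ax+\frac12\mathbf 1[\theta=-1]$. Set $\tau=\gamma$, and choose $\gamma,H$ with $N_H>2$.

For $y\in\{-1,0,1\}$, consider three beliefs in which $x$ has mean $y$ and is independent of $\theta$. Under $p_y$ we have $\theta=-1$, and under $q_y$ we have $\theta=1$. Under $q'_y$ we have $\theta=2$ with a small probability $\varepsilon>0$, and $\theta=1$ otherwise. Let $\mathcal B$ consist of $s_0$ and all $p_y,q'_y$, and let $\mathcal G$ also include the $q_y$. Then $\mathcal G$ is closed under all transitions and $\delta=2\varepsilon$. Define

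$$
\begin{aligned}
\hat V_h(p_y)&=|y|+\tfrac12N_{h+1},&\hat V_h(q_y)&=|y|+\gamma N_h,\\
\hat V_h(s_0)&=\gamma\max\{N_h-1,\tfrac12N_h\},&\hat V_h(q'_y)&=(1+\varepsilon)\hat V_h(q_y).
\end{aligned}
$$

The VoI equals $(1+\varepsilon)\tau$ at each $q'_y$ and $\tau$ elsewhere in $\mathcal G$. Substitution shows that Eq. 5 holds on $\mathcal B$, while Eq. 7 fails at $q_0$. Smoothness holds with $L=2N_{H+1}$ after extending $\hat V_h$, for $h\ge1$, by $\min_{g\in\mathcal G}\{\hat V_h(g)+L\|b-g\|_1\}$.

The macro-action at $s_0$ chooses $\theta=1$ and then stays in open loop at $q_0$, so the agent earns $0$. Choosing $\theta=-1$ and always sensing earns $\frac32\tau N_H$. The right side of Eq. 1, however, tends to $\tau N_H$ as $\varepsilon\to0$. Thus backups on $\mathcal B$ alone do not imply Eq. 1, and a condition along macro-actions, such as Eq. S23 of [1] or our Eq. 7, is needed.
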